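\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\wh{\widehat}
\def\wt{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Rank-based transfer learning for high-dimensional survival data: minimax optimality in every symmetric norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small survival cohorts can borrow strength from related ones. For the sparse censored transformation model, Qiao, Jiang and Lin gave $\ell_1/\ell_2$-error bounds when the informative sources share one similarity radius. We determine the minimax risk, up to constants, when every source has its own sample size and radius, and when the loss and the similarity are measured by two arbitrary symmetric norms. The risk is the radius, in the loss norm, of one explicit set. Under regularity conditions on the population Hessians, a single polynomial-time rank estimator attains it for all losses at once. The estimator uses the order of the radii but not their values. Transformations, error laws and covariate-dependent censoring are unknown and may differ between cohorts. Special cases include a sharp form of the earlier $\ell_2$ bound, the optimal sup-norm rate, and explicit rates for every $\ell_r$ loss under every $\ell_q$ similarity.
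\end{abstract}

\noindent\textbf{Keywords:} High-dimensional survival data; Minimax rate; Smoothed partial rank; Symmetric norm; Transfer learning.

\section{Introduction}

Survival studies of sepsis run short of patients once they are restricted to one pathogen. In the MIMIC-IV data analysed by Qiao, Jiang and Lin (2025), henceforth QJL, the target cohort has 229 patients and 102 covariates. Nine other sepsis cohorts are available, and they resemble the target to different degrees. The questions asked of such data also differ. Overall accuracy is measured by the $\ell_1$ or $\ell_2$ error, whereas the identification of risk factors depends on the largest coordinate errors.

QJL approach the problem through the transformation model. They maximize a penalized smoothed partial rank criterion on the pooled cohorts and then correct the fit on the target. Let the target have $n_0$ observations and an $s$-sparse coefficient vector $\beta\in\R^p$. Let $N$ be the pooled size of the target and of a known set of sources within distance $h$ of it. For $n_0\gtrsim s^2\log p$ and $h\le s\sqrt{\log p/n_0}$, their Theorem~1 states, after simplification, that
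\begin{equation}\label{eq:qjl}
\|\wh\beta-\beta\|_2^2\lesssim \frac{s\log p}{\sqrt{n_0N}}+h\sqrt{\frac{\log p}{n_0}},
\qquad
\|\wh\beta-\beta\|_1\lesssim s\sqrt{\frac{\log p}{N}}+h .
\end{equation}
They give no lower bound.

More is known in other models. Li, Cai and Li (2022) found the minimax $\ell_2$ rate for sparse linear regression with a common $\ell_1$ radius, and Tian and Feng (2023) treated generalized linear models. Fu and Yang (2026) obtained optimal $\ell_1$ and $\ell_2$ rates for ordinal responses with known links. Tian (2026) gave upper bounds for uncensored single-index models. Unequal radii enter the bound of He et al.\ (2024) through a weighted average, and Yin et al.\ (2026) proved an upper bound involving two radii. Without sparsity, Chakraborty and Maity (2026) found the minimax rate for arbitrary Euclidean radii under Euclidean loss. They also showed that it cannot in general be attained without side information, and studied an ordering of the sources as one form of such information. Each of these results concerns particular choices of the two norms.

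In this study, we solve the problem for all symmetric losses and similarity norms, with a separate radius for each source. To our knowledge, this characterization is new even for linear regression. There are three obstacles. First, the rank criterion is not concave, and its gradient is a U-statistic with a sharply peaked kernel. An exact linear representation of the population gradient lets us start from a deterministic point. Second, the usual Lasso analysis controls only a few norms. We use a thresholded Newton iteration that contracts in every symmetric norm. Third, the best set of sources depends on the loss, and for many losses no single set gives the right rate. We therefore combine the estimates from nested sets in a clipped telescoping sum.

Section~\ref{sec:method} gives the model, the estimator and the theorems. Section~\ref{sec:ex} verifies the conditions in a class of models and compares the rates with \eqref{eq:qjl}. Section~\ref{sec:con} discusses limitations. The proofs follow in the Supplementary Materials.

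\section{Methodology}\label{sec:method}

\subsection{Transformation Model}

Cohort $0$ is the target, and cohorts $1,\dots,K$ are sources. Cohort $k$ consists of $n_k$ observations $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=I(T\le C)$, $X\in\R^p$ and
\begin{equation}\label{eq:model}
g_k(T)=\beta^{(k)\top}X+\varepsilon,\qquad \|\beta^{(k)}\|_2=1 .
\end{equation}
The strictly increasing function $g_k$ and the laws of $\varepsilon$ and $(X,C)$ are unknown and may vary with $k$. We estimate $\beta=\beta^{(0)}$, which has at most $s$ nonzero entries.

For a batch of $m$ observations from cohort $k$, the smoothed partial rank criterion (Khan and Tamer, 2007; Song et al., 2007) is
\[
\wh\cL_k(b,\sigma)=\frac1{m(m-1)}\sum_{i\ne j}\Delta_jI(Y_i>Y_j)S_\sigma\{b^\top(X_i-X_j)\},
\qquad S_\sigma(u)=\frac1{1+e^{-u/\sigma}} .
\]
Put $\cL_k=\E\wh\cL_k$ and $H_k(b,\sigma)=-\nabla_b^2\cL_k(b,\sigma)$. For two independent observations from the cohort, let $D=X_1-X_2$ and $Z=\Delta_2I(Y_1>Y_2)-\Delta_1I(Y_2>Y_1)$, and define
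\[
w_k=\frac{\E(Z\mid X_1,X_2)}{\beta^{(k)\top}D},\qquad
A_k(b,\sigma)=\tfrac12\E\{w_kS_\sigma'(b^\top D)DD^\top\}.
\]
Lemma~\ref{lem:rep} shows that $w_k$ is nonnegative and bounded. Thus $A_k$ is a weighted second moment of covariate differences among pairs that $b$ nearly ties.

\subsection{Transfer Learning Method}

A norm on $\R^p$ is \emph{symmetric} if it is unchanged by permutations and sign changes of the coordinates. Examples are the $\ell_q$ norms, sorted $\ell_1$ norms, and the sum of the $j$ largest absolute entries. Fix a symmetric similarity norm $\|\cdot\|_*$ and suppose that
\begin{equation}\label{eq:sim}
\|\beta^{(k)}-\beta\|_*\le h_k,\qquad 0=h_0\le h_1\le\dots\le h_K\le\infty .
\end{equation}
The order of the cohorts is given, but the radii are unknown. Nothing is assumed about the data of a cohort with $h_k=\infty$. The oracle setting of QJL is obtained by listing the informative sources first, each with $h_k=h$. Write
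\[
N_k=n_0+\dots+n_k,\qquad N=N_K,\qquad \Lambda=\log(pN),\qquad \tau_k=\sqrt{\Lambda/N_k}.
\]

Let $\cT_s$ keep the $s$ entries of largest magnitude and set the others to zero. Let $\cP y=\cT_sy/\|\cT_sy\|_2$, with $\cP0=e_1$, and let $\clip_\lambda$ truncate each coordinate to $[-\lambda,\lambda]$. The procedure uses $s$, the constants $M\ge1$ and $\varrho\in(0,1]$ of the conditions below, and two tuning constants $c_1,c_2$. Put
\[
L_k=\lceil16M^2\log(1/\tau_k)\rceil,\qquad s'=\lceil257M^4s\rceil,\qquad \epsilon=1/(216M).
\]

For each of Steps 1--3 and each $t\le L_K$, reserve a batch of $m_{lt}=\lfloor n_l/(6t^2)\rfloor$ observations from cohort $l$. These batches can be taken disjoint because $\sum_t t^{-2}<2$. An iteration \emph{at level $k$} uses cohorts $0,\dots,k$ and runs through $t=L_k,L_k-1,\dots,1$, so the largest batches come last. With $\alpha_l=m_{lt}/\sum_{l'\le k}m_{l't}$, it computes at the current point $b$
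\[
\wh G=\sum_{l\le k}\alpha_l\nabla\wh\cL_l(b,\Lambda/m_{lt}),\qquad
\wh H=-\sum_{l\le k}\alpha_l\nabla^2\wh\cL_l(b,\varrho).
\]
Let $\|\Theta\|_\diamond$ be the largest absolute row or column sum of a matrix, and $\|\Theta\|_{\max}$ its largest absolute entry. The \emph{Newton point} is $y=b+\wh\Theta\wh G$, where $\wh\Theta$ solves the linear program
\begin{equation}\label{eq:lp}
\min\|\Theta\|_\diamond\quad\text{subject to}\quad\|\Theta(\wh H+bb^\top)-I\|_{\max}\le\epsilon/s ,
\end{equation}
and $\wh\Theta=0$ if the program is infeasible. This is a variant of the program of Cai, Liu and Luo (2011), which QJL use for confidence intervals.

\medskip
\underline{Step 1. Initialize.} Start from the unit vector whose first $4s$ entries equal $(4s)^{-1/2}$. At level $0$, repeatedly replace $b$ by $z/\|z\|_2$, where $z=\cT_{s'}\{b+M^{-1}(I-bb^\top)\wh G\}$. Call the result $\wt b$.

\underline{Step 2. Fit the target.} Start from $\cP\wt b$. At level $0$, repeatedly replace $b$ by $\cP y$. Call the result $\wh b_0$.

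\underline{Step 3. Transfer.} For each $k\ge1$, start from $\wh b_0$. At level $k$, repeatedly replace $b$ by $\cP\{\wh b_0+\clip_{c_1\tau_0}(y-\wh b_0)\}$. Call the result $\wh b_k$.

\underline{Step 4. Aggregate.} Put $\lambda_k=c_2\tau_k$, $\eta_0=0$ and
\[
\eta_k=\max_{l<l'\le k}\big\|\wh b_{l'}-\wh b_l-\clip_{2\lambda_l}(\wh b_{l'}-\wh b_l)\big\|_* .
\]
Among indices with the same $\lfloor\log_2\lambda_k\rfloor$, keep only the smallest. Among the remaining indices with the same $\lfloor\log_2\eta_k\rfloor$, keep only the largest, treating $\eta_k=0$ as one class. With the survivors $k_1<\dots<k_J$, output
\begin{equation}\label{eq:agg}
\wh\beta=\cP\wh z,\qquad \wh z=\wh b_{k_1}+\sum_{i=1}^{J-1}\clip_{2\lambda_{k_i}}(\wh b_{k_{i+1}}-\wh b_{k_i}).
\end{equation}

\medskip
The procedure uses the survival times only through within-cohort ranks. It runs in polynomial time, given $O(K^2)$ evaluations of $\|\cdot\|_*$. Step~1 is iterative hard thresholding with an enlarged support (Jain, Tewari and Kar, 2014). Projection onto a target confidence set, as in Step~3, is also used by Lim and Kolar (2026). The comparisons in Step~4 follow the idea of Goldenshluger and Lepski (2011). The sum \eqref{eq:agg} is modelled on the fundamental lemma of interpolation theory (Bergh and L\"ofstr\"om, 1976, Section~3.3).

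\subsection{Theoretical Properties}

\subsubsection{Estimation error bound}

Define a symmetric norm and a neighbourhood of $\beta$ by
\[
\|x\|_\beta=\max\Big\{\frac{\|x\|_1}{\|\beta\|_1},\frac{\|x\|_\infty}{\|\beta\|_\infty}\Big\},
\qquad \cB=\{b:\|b-\beta\|_\beta\le\varrho\}.
\]
The following conditions concern only cohorts with $h_k<\infty$ and bandwidths $\sigma,\sigma'\in(0,\varrho]$.

\begin{itemize}
\item[(C1)] All observations are independent, and they are identically distributed within each cohort. The error $\varepsilon$ is independent of $(X,C)$ and has a density bounded by $M$. Each coordinate of $X$ has sub-Gaussian norm at most $M$. For each unit vector $b$, the variable $b^\top X$ has a density bounded by $M$.
\item[(C2)] For each unit vector $b$, $M^{-1}(I-bb^\top)\preceq A_0(b,\sigma)\preceq MI$.
\item[(C3)] $\|\beta\|_1\|\beta\|_\infty\le M$ and $\|A_k(\beta,\sigma)\|_\diamond\le M$. For $b,b'\in\cB$ and every convex combination $\bar H$ of the matrices $H_l(b,\varrho)$,
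\[
\|H_k(b,\sigma)-H_k(b',\sigma')\|_\diamond\le\epsilon/M,\qquad \|(\bar H+bb^\top)^{-1}\|_\diamond\le M .
\]
\end{itemize}

Condition (C1) allows censoring to depend on the covariates, and (C2) is a curvature condition on the target. The first inequality in (C3) holds if $\|\beta\|_1$ is bounded or if the nonzero coefficients have comparable sizes. The rest of (C3) asks for boundedness, continuity and invertibility in the row-sum norm. The term $bb^\top$ accounts for the unidentified scale. Proposition~\ref{prop:ex} verifies all three conditions in a class of censored models.

Let $B_*$ and $B_\infty$ be the unit balls of $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Put $\cU_k=h_kB_*+\tau_kB_\infty$, read as $\R^p$ if $h_k=\infty$. Define
\[
\Omega=\Big\{\theta\in\bigcap_{k=0}^K\cU_k:\ \|\theta\|_0\le s\Big\},\qquad
\omega(\|\cdot\|)=\max_{\theta\in\Omega}\|\theta\| .
\]
A vector in $\Omega$ is a sparse change of $\beta$ that every level can attribute to source bias plus noise.

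\begin{theorem}[Error bound in every symmetric norm]\label{th:up}
Assume \eqref{eq:model}, \eqref{eq:sim}, (C1)--(C3), $p\ge4s$ and
\begin{equation}\label{eq:n}
n_0\ge c_3s^2\Lambda\log^2(es),\qquad n_k\ge c_3(k+1)\Lambda\log^2N\quad(0\le k\le K).
\end{equation}
Here $c_1,c_2,c_3$ are sufficiently large constants, chosen in this order and depending only on $(M,\varrho)$. There is a constant $c=c(M,\varrho)$ such that, with probability at least $1-p^{-1}$, we have $\wh\beta-\beta\in c\,\cU_k$ for all $k$, and
\[
\|\wh\beta-\beta\|\le c\,\omega(\|\cdot\|)\qquad\text{for all symmetric norms $\|\cdot\|$ simultaneously.}
\]
\end{theorem}

The constant does not depend on $K$, on the radii, or on either norm. The idea of describing the risk in many norms by one modulus under sup-norm noise goes back to Donoho et al.\ (1995), who treated a single Gaussian sequence.

\subsubsection{Minimax optimality and explicit rates}

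\begin{theorem}[Matching lower bound]\label{th:low}
Let $M$ be sufficiently large, and let $\varrho$ be sufficiently small given $M$. Suppose that $p\ge64$, $2\le s\le\sqrt p$, $N\le p^\nu$ and $n_0\ge s^2\Lambda$. There is $c'=c'(\nu)>0$ such that, for all radii and all symmetric norms $\|\cdot\|_*$ and $\|\cdot\|$,
\[
\inf_{\wt\beta}\ \sup\ \Pr\big\{\|\wt\beta-\beta\|\ge c'\omega(\|\cdot\|)\big\}\ge\tfrac13 .
\]
The infimum is over all estimators, including those that know the radii. The supremum is over models with $s$-sparse $\beta$ that satisfy \eqref{eq:model}, \eqref{eq:sim} and (C1)--(C3).
\end{theorem}

Thus $\omega$ is the minimax rate whenever both theorems apply. To evaluate it, let $\one_j$ be a vector with $j$ ones and $p-j$ zeros, and put
\[
a_j=\min_{0\le k\le K}\Big\{\tau_k+\frac{h_k}{\|\one_j\|_*}\Big\},\qquad j=1,\dots,s .
\]

\begin{corollary}[Explicit rates]\label{cor}
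On the event of Theorem~\ref{th:up}, the $j$th largest entry of $|\wh\beta-\beta|$ is at most $ca_j$ for every $j\le s$. In particular, $\wh\beta$ sets to zero fewer than $j$ of the coefficients whose magnitude exceeds $ca_j$. If $\|\cdot\|_*=\|\cdot\|_q$ and $1\le q,r\le\infty$, then $a_j=\min_k(\tau_k+h_kj^{-1/q})$ and
\[
\omega(\|\cdot\|_r)\asymp
\begin{cases}
s^{1/r}a_s,& r\le q,\\
\|(a_1,\dots,a_s)\|_r,& r>q,
\end{cases}
\]
with constants depending only on $(q,r)$.
\end{corollary}

For $r\le q$ the rate is determined by one best set of sources. For $q<r<\infty$ the minimum over $k$ sits inside a sum, so errors of different sizes are controlled by different sets.

\section{Examples}\label{sec:ex}

\subsection{Models satisfying the conditions}

Fix a finite list of positive densities whose first three derivatives are continuous and integrable. Normal, logistic and extreme-value errors qualify, so the log-normal, proportional odds and Cox models are covered.

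\begin{proposition}\label{prop:ex}
In cohort $k$, let $X=\mu+\Xi$ and $g_k(C)=\gamma_k^\top X+\varepsilon'$. Here $\Xi\sim N(0,\Sigma_k)$, the variables $\mu,\Xi,\varepsilon,\varepsilon'$ are independent, and $\varepsilon,\varepsilon'$ have densities from the list. Suppose that
\[
\|\beta\|_1\|\beta\|_\infty,\quad \|\beta^{(k)}\|_\beta,\quad\|\gamma_k\|_\beta,\quad\|\mu\|_\beta,\quad\|\Sigma_k\|_\diamond,\quad\|\bar\Sigma^{-1}\|_\diamond
\]
are at most $c_0$ for all $k$ and all convex combinations $\bar\Sigma$ of the $\Sigma_k$. There are $M_0$ and $\varrho_0>0$, depending only on $c_0$ and the list, with the following property. If $\max_k\|\beta^{(k)}-\beta\|_2\le\varrho_0$, then independent samples satisfy (C1)--(C3) for every $M\ge M_0$ and every $\varrho$ below a threshold that depends only on $M$, $c_0$ and the list.
\end{proposition}

The law of $\mu$ is otherwise arbitrary, so the covariates need not be elliptical. The covariance conditions hold for uniformly diagonally dominant correlation matrices, such as $(0.3^{|i-j|})$.

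\subsection{Comparison of rates}

Throughout this subsection $N\le p^\nu$, so that $\Lambda\asymp\log p$.

(1) \emph{One radius.} Let $h_1=\dots=h_K=h$ and $\tau=\tau_K$. Corollary~\ref{cor} gives
\begin{equation}\label{eq:one}
\omega(\|\cdot\|_r)\asymp s^{1/r}\tau+
\begin{cases}
\min\{s^{1/r-1/q}h,\ s^{1/r}\tau_0\},&r\le q,\\
\min\{h,\ h^{q/r}\tau_0^{1-q/r},\ s^{1/r}\tau_0\},&r>q .
\end{cases}
\end{equation}
For $q=1$, the squared $\ell_2$ error is $s\tau^2+\min(h^2,h\tau_0,s\tau_0^2)$, which is the linear-model rate of Li, Cai and Li (2022). The bound \eqref{eq:qjl} is $s\tau\tau_0+h\tau_0$, which is larger by the factor $\sqrt{N/n_0}$ when $h=0$. The same estimator also meets the $\ell_1$ bound in \eqref{eq:qjl}, now seen to be sharp, and has the optimal sup-norm error $\min(\tau_0,\tau+h)$.

(2) \emph{The similarity norm matters.} QJL define their informative set with $q=2$. Take $h=\sqrt s\,\tau_0$ and $N\ge s^2n_0$. The minimax $\ell_2$ error is then of order $\sqrt s\,\tau_0$, whereas \eqref{eq:qjl} would give $s^{1/4}\tau_0$. So \eqref{eq:qjl} cannot hold with a Euclidean radius on any class that contains the Gaussian models in the proof of Theorem~\ref{th:low}. This is why we read it with $q=1$ in (1). The correct rates for a Euclidean radius are given by \eqref{eq:one} with $q=2$.

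(3) \emph{Graded sources.} Let $q=1$, $s=4^K$, $N_k=4^kn_0$ and $h_k=2^k\tau_0$ for $k\ge1$. Then $a_j\asymp\tau_0/\sqrt j$. The $\ell_1$, $\ell_2$ and $\ell_\infty$ rates, all attained by $\wh\beta$, are $\tau_0\sqrt s$, $\tau_0\sqrt{\log s}$ and $\tau_0$. Even with the best choice of informative set, the one-radius formula \eqref{eq:one} gives only the $\ell_2$ rate $\tau_0\min_k(s4^{-k}+2^k)^{1/2}\asymp s^{1/6}\tau_0$.

\section{Conclusion}\label{sec:con}

The set $\Omega$ determines what can be learned from an ordered collection of censored cohorts. Its radius is the minimax rate in every symmetric norm, and one rank-based estimator attains all of these rates.

The result has limitations. The order of the sources, the similarity norm and bounds on $s$ and on the regularity constants must be supplied. Our requirement on $n_0$ exceeds that of QJL by logarithmic factors, and \eqref{eq:n} excludes very small sources. The regularity conditions of QJL are in a supplement that was not available to us, and we do not claim that ours are weaker. The constants have not been optimized, and we report no numerical study.

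\appendix
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}
\section*{Supplementary Materials}

In Sections S1 and S2, unnumbered constants $c$ and those hidden in $\lesssim$ depend only on $(M,\varrho)$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:rep}
Under (C1), $0\le w_k\le2M$ and $\nabla\cL_k(b,\sigma)=A_k(b,\sigma)\beta^{(k)}$. If $\|b\|_2=1$ and $A_k(b,\sigma)\preceq MI$, then $\|A_k(b,\sigma)b\|_2\le2M^{3/2}\sigma$.
\end{lemma}

The inequality $w_k\ge0$ is the identification argument of Khan and Tamer (2007).

\begin{proof}
Let $u_i=\beta^{(k)\top}X_i$, $\bar C=g_k(C_1\wedge C_2)$ and $R=(u_2+\varepsilon_2)\wedge\bar C$. Since the errors have a density $f$, almost surely
\[
Z=\sign\{(u_1+\varepsilon_1)\wedge\bar C-R\}=-1+\chi\, I(u_1+\varepsilon_1>R),\qquad \chi=1+I(R<\bar C).
\]
If $u_1$ is replaced by $u_2$ in this expression, its mean given $(X_1,X_2)$ is zero, because $\varepsilon_1$ and $\varepsilon_2$ are exchangeable. Subtracting the two means gives
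\begin{equation}\label{eq:w}
w_k=\int_0^1\E\big[\chi f\{R-u_2-x(u_1-u_2)\}\mid X_1,X_2\big]\,dx\in[0,2M].
\end{equation}
As $S_\sigma'$ is even, $\nabla\cL_k=\frac12\E\{ZS_\sigma'(b^\top D)D\}=A_k\beta^{(k)}$. Finally, $b^\top D$ has density at most $M$, so
\[
b^\top A_kb\le M^2\int v^2S_\sigma'(v)\,dv\le4M^2\sigma^2 .
\]
Now use $\|A_kb\|_2^2\le Mb^\top A_kb$.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume (C1). Fix a unit vector $b$, a level $k$ with $h_k<\infty$, and batches of sizes $m_l\ge\Lambda\ge2$. Put $m=\sum_{l\le k}m_l$. With probability at least $1-(pN)^{-2}$,
\[
\|\wh G-\E\wh G\|_\infty+\|\wh H-\E\wh H\|_{\max}\lesssim\sqrt{\Lambda/m}.
\]
\end{lemma}

\begin{proof}
We use the following consequence of Theorem~2 of Boucheron et al.\ (2005). Let $F$ be a function of independent variables, and let $F_i'$ be its value when the $i$th variable is replaced by an independent copy. Put $V=\sum_i\E'(F-F_i')^2$, where $\E'$ integrates over the copies. Then $\|F-\E F\|_{L_\ell}\le4\sqrt\ell\,\|V^{1/2}\|_{L_\ell}$ for $\ell\ge2$.

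Take $F$ to be one coordinate of $\wh G$. Let $x_i$ be the same coordinate of $X_i$, and let $U_i=b^\top X_i$ and $\sigma_l=\Lambda/m_l$. For $i\ne j$ in batch $l$, put $\kappa_{ij}=S_{\sigma_l}'(U_i-U_j)/(m_l-1)$, and set $\kappa_{ij}=0$ for all other pairs. Define
\[
\bar f=\max_l\sup_u\frac1{m_l-1}\sum_{j\in\text{batch }l}S_{\sigma_l}'(u-U_j),\qquad
Q_i=\sum_j\kappa_{ij}(|x_i|+|x_j|).
\]
Then $|F-F_i'|\le(Q_i+Q_i')/m$, where a prime denotes replacement of observation $i$. By the Cauchy--Schwarz inequality, $Q_i^2\le2\bar f\sum_j\kappa_{ij}(x_i^2+x_j^2)$, and likewise for $Q_i'$. The array $\kappa_{ij}$ is symmetric, the row sums of $\kappa_{ij}$ and $\kappa'_{ij}$ are at most $\bar f$, and $\E'\kappa_{ij}'\le M/(m_l-1)$. Hence
\[
V\lesssim m^{-1}(1+\bar f)^2\Big(1+m^{-1}\sum_ix_i^2\Big).
\]
Bernstein's inequality bounds the $L_{4\Lambda}$ norm of the last factor by a constant.

For $j$ in batch $l$, let $W_j$ count the other indices of that batch whose $U$-value lies in $[U_j,U_j+\sigma_l]$. Since $S_\sigma'(u)\le\sigma^{-1}e^{-|u|/\sigma}$, we have $\bar f\lesssim(1+\max_jW_j)/\Lambda$. Given $U_j$, the count $W_j$ is binomial with mean at most $M\Lambda$. Thus $\E\exp(\max_jW_j)\le Ne^{2M\Lambda}$, and so $\|\bar f\|_{L_{8\Lambda}}\lesssim1$. It follows that $\|F-\E F\|_{L_{4\Lambda}}\lesssim\sqrt{\Lambda/m}$. Markov's inequality gives the bound for all coordinates of $\wh G$, outside an event of probability $pe^{-4\Lambda}$.

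The bandwidth in $\wh H$ is the constant $\varrho$, so its entries have kernels of bounded sub-exponential norm. A second-order U-statistic on $m_l$ points is an average of means of $\lfloor m_l/2\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality, its moment generating function is at most that of one such mean. Multiplying over the independent cohorts gives Bernstein's bound for each entry of $\wh H$. The required bound therefore fails with probability at most $2p^2e^{-5\Lambda}$.
\end{proof}

Every symmetric norm is monotone in the absolute values of the coordinates. It also satisfies
\begin{equation}\label{eq:sym}
\|Ax\|\le\|A\|_\diamond\|x\|,\qquad\text{and}\qquad \|x\|_1\|\one_s\|\le2s\|x\|\quad\text{if }\|x\|_0\le2s .
\end{equation}
For the first inequality, the matrix $(|A_{ij}|)/\|A\|_\diamond$ lies entrywise below a doubly stochastic matrix, which is an average of permutation matrices. For the second, average $|x|$ over the permutations of $2s$ coordinates that contain its support. Also, $\|\cT_sx\|=\max_{|S|=s}\|x_S\|$ is subadditive in $x$ and is at most $\|x\|_\infty\|\one_s\|$. Under (C3),
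\begin{equation}\label{eq:beta}
\|xy^\top\|_\diamond\le M\|x\|_\beta\|y\|_\beta,\qquad \|x\|_2^2\le M\|x\|_\beta^2,\qquad
\|\cT_sx\|_\beta\le\sqrt s\,\|\cT_sx\|_2\le s\|x\|_\infty .
\end{equation}
The last bound uses $\|\beta\|_1\ge1$ and $\|\beta\|_\infty\ge s^{-1/2}$.

\begin{lemma}\label{lem:proj}
If $\|\cT_s(y-\beta)\|_\beta\le1/(6\sqrt M)$, then $\|\cP y-\beta\|\le18M\|\cT_s(y-\beta)\|$ for every symmetric norm.
\end{lemma}

\begin{proof}
Let $d=y-\beta$, $z=\cT_sy$ and $x=z-\beta$. Let $S'$ be the retained set, and let $S$ be a set of size $s$ containing the support of $\beta$. Pair each $i\in S\setminus S'$ with a distinct $i'\in S'\setminus S$. Then $|\beta_i|\le|d_i|+|y_i|\le|d_i|+|d_{i'}|$. Since $x=d_{S'}-\beta_{S\setminus S'}$, we get $\|x\|\le3\|\cT_sd\|$ in every symmetric norm.

By \eqref{eq:beta}, it follows that $\|z\|_2\ge1/2$ and $\|z+\beta\|_\beta\le3$. Moreover,
\[
\cP y-\beta=\frac1{\|z\|_2}\Big\{I-\frac{\beta(z+\beta)^\top}{1+\|z\|_2}\Big\}x .
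\]
Hence \eqref{eq:sym} and \eqref{eq:beta} give $\|\cP y-\beta\|\le2(1+2M)\|x\|\le6M\|x\|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:up}}

The function $\tau\log(1/\tau)$ is increasing near zero. So by \eqref{eq:n}, a large $c_3$ makes $\max_ksL_k\tau_k$ smaller than any prescribed constant. It also ensures that $m_{lt}\ge n_l/(12t^2)\ge(l+1)\Lambda/\varrho$. Thus the bandwidths $\sigma_l=\Lambda/m_{lt}$ are at most $\varrho$. With $m=\sum_{l\le k}m_{lt}$, we have
\begin{equation}\label{eq:bias}
\sum_{l\le k}\alpha_l\sigma_l=\frac{(k+1)\Lambda}m\le\sqrt{\frac{2\Lambda}m}\lesssim t\tau_k .
\end{equation}

At a level with $h_k<\infty$, each iterate is a unit vector independent of the batch used to update it. There are at most $(K+2)L_K\le N$ updates. Hence the conclusion of Lemma~\ref{lem:conc} holds at all updates of these levels with probability at least $1-p^{-1}$. We work on this event.

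\medskip\noindent\emph{Initialization.}
Let $b$ be an $s'$-sparse unit vector with $d=\|b-\beta\|_2\le\sqrt3$, that is, with $b^\top\beta\ge-1/2$. The starting vector qualifies because $\|\beta\|_1\le\sqrt s$. Put $P=I-bb^\top$, $\vartheta=P\beta$, $A=A_0(b,\sigma_0)$ and $\kappa=1/(16M^2)$. Then $\|\vartheta\|_2^2\ge d^2/4$. By Lemmas \ref{lem:rep} and \ref{lem:conc} and \eqref{eq:bias}, $\wh G=A\vartheta+\xi$ with $\|\xi\|_\infty\lesssim t\tau_0$. By (C2),
\[
\|b+M^{-1}PA\vartheta-\beta\|_2^2\le d^2-M^{-1}\vartheta^\top A\vartheta\le(1-4\kappa)d^2 .
\]
Let $x=b+M^{-1}P\wh G$ and $z=\cT_{s'}x$. Let $S$ be the union of the retained set and the supports of $b$ and $\beta$. Since $(P\xi)_S=P\xi_S$ and $|S|\le3s'$,
\[
\|x_S-\beta\|_2\le(1-2\kappa)d+c\sqrt s\,t\tau_0 .
\]
If any entry is discarded, at least $s'-s$ retained entries lie off the support of $\beta$. So every discarded entry has magnitude at most $\|x_S-\beta\|_2/\sqrt{s'-s}$. At most $s$ of them lie on the support of $\beta$, which gives $\|z-\beta\|_2\le(1+\kappa)\|x_S-\beta\|_2$.

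Because $b$ is $s'$-sparse, $\|z\|_2\ge b^\top x=1$. Normalizing $z$ is therefore projection onto the unit ball, and it does not increase the distance to $\beta$. The new error is at most $(1-\kappa)d+c\sqrt s\,t\tau_0$, which is again at most $\sqrt3$. Since $(1-\kappa)^{L_0}\le\tau_0$ and $\sum_tt(1-\kappa)^{t-1}\lesssim1$, we obtain $\|\wt b-\beta\|_2\lesssim\sqrt s\,\tau_0$. By \eqref{eq:beta} and Lemma~\ref{lem:proj},
\[
\|\cP\wt b-\beta\|_\beta\le cs\tau_0\le\varrho_1:=\min(\varrho,\epsilon/M^2).
\]

\medskip\noindent\emph{One Newton step.}
Let $h_k<\infty$, and let $b$ be an $s$-sparse unit vector such that $\theta=\beta-b$ has $\|\theta\|_\beta\le\varrho_1$. Put $\delta_l=\beta^{(l)}-\beta$ and $\bar H=\sum_{l\le k}\alpha_lH_l(b,\varrho)$. We have $M\|\wh H-\bar H\|_{\max}\le\epsilon/s$. Hence $(\bar H+bb^\top)^{-1}$ is feasible for \eqref{eq:lp}, and $\|\wh\Theta\|_\diamond\le M$.

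Integrate the Hessian along the segment from $\beta$ to $b$, and apply Lemma~\ref{lem:rep} at $\beta$. With \eqref{eq:bias}, this gives $\wh G=\wt H\theta+v+\xi$, where
\[
\wt H=\sum_{l\le k}\alpha_l\int_0^1H_l(b+u\theta,\sigma_l)\,du,\qquad
v=\sum_{l\le k}\alpha_lA_l(\beta,\sigma_l)\delta_l,\qquad\|\xi\|_\infty\lesssim t\tau_k .
\]
Since $b^\top\theta=-\theta^\top\theta/2$, the Newton point satisfies
\[
y-\beta=\{\wh\Theta(\bar H+bb^\top)-I\}\theta+\wh\Theta(\wt H-\bar H)\theta+\tfrac12(\wh\Theta b\theta^\top)\theta+\wh\Theta v+\wh\Theta\xi .
\]
The first term has sup-norm at most $2\epsilon\|\theta\|_1/s$. By \eqref{eq:sym}, its $s$ largest entries have norm at most $4\epsilon\|\theta\|$. By (C3) and \eqref{eq:beta}, the matrices in the second and third terms each have $\diamond$-norm at most $\epsilon$. Therefore, in every symmetric norm,
\begin{equation}\label{eq:newton}
\|\cT_s(y-\beta)\|\le6\epsilon\|\theta\|+M^2\max_{l\le k}\|\delta_l\|+ct\tau_k\|\one_s\| .
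\end{equation}

\medskip\noindent\emph{Steps 2 and 3.}
In Step 2, the only contrast is $\delta_0=0$. For the norm $\|\cdot\|_\beta$, the right side of \eqref{eq:newton} is then at most $12\epsilon\varrho_1=\varrho_1/(18M)$. So Lemma~\ref{lem:proj} applies, and the next iterate $b^+$ again has $\|b^+-\beta\|_\beta\le\varrho_1$. In every symmetric norm,
\begin{equation}\label{eq:contract}
\|b^+-\beta\|\le\tfrac12\|b-\beta\|+c\max_{l\le k}\|\delta_l\|+ct\tau_k\|\one_s\| .
\end{equation}
Iterating this in the sup-norm gives $\|\wh b_0-\beta\|_\infty\le c_1\tau_0$ for a suitable $c_1$.

In Step 3, the box used for clipping therefore contains $\beta$. The clipped point $y'$ satisfies $|y'-\beta|\le|y-\beta|$ coordinatewise, so it also obeys \eqref{eq:newton}. In addition, $\|\cT_s(y'-\beta)\|_\beta\le2c_1s\tau_0\le\varrho_1/(18M)$. Thus the iterates stay within $\varrho_1$ of $\beta$ in $\|\cdot\|_\beta$, and \eqref{eq:contract} holds at level $k$.

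Apply \eqref{eq:contract} to the norm whose unit ball is $\cU_k$. In this norm, $\|\delta_l\|\le1$ for $l\le k$, $\tau_k\|\one_s\|\le1$, and the starting error is at most $2/\tau_k$. As $2^{-L_k}\le\tau_k$, we obtain, for a suitable $c_2\ge c_1$,
\begin{equation}\label{eq:level}
\wh b_k-\beta\in c_2\,\cU_k=c_2h_kB_*+\lambda_kB_\infty\qquad(0\le k\le K).
\end{equation}
This is trivially true when $h_k=\infty$.

\medskip\noindent\emph{Aggregation.}
By monotonicity, $x\in hB_*+\lambda B_\infty$ if and only if $\|x-\clip_\lambda x\|_*\le h$. So \eqref{eq:level} gives $\eta_k\le2c_2h_k$. The sequence $\eta_k$ is nondecreasing and $\lambda_k$ is decreasing. The survivors lie in distinct dyadic classes of both sequences. Hence
\[
\sum_{j\le i}\eta_{k_j}\le3\eta_{k_i},\qquad \sum_{j\ge i}\lambda_{k_j}\le3\lambda_{k_i}.
\]
Write $d_j=\wh b_{k_{j+1}}-\wh b_{k_j}$ and $\bar d_j=\clip_{2\lambda_{k_j}}d_j$ for $j<J$. Telescoping gives
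\[
\wh z-\wh b_{k_i}=-\sum_{j<i}(d_j-\bar d_j)+\sum_{j\ge i}\bar d_j\in3\eta_{k_i}B_*+6\lambda_{k_i}B_\infty .
\]

Fix any $k$ with $h_k<\infty$. The first selection keeps some $l\le k$ with $\lambda_l\le2\lambda_k$. The second keeps some $k_i\ge l$ with $\eta_{k_i}\le2\eta_l\le4c_2h_k$. By the definition of $\eta_{k_i}$, we have $\wh b_{k_i}-\wh b_l\in\eta_{k_i}B_*+2\lambda_lB_\infty$. Adding these two inclusions and \eqref{eq:level} for $l$ yields
\[
\wh z-\beta\in(4\eta_{k_i}+c_2h_l)B_*+9\lambda_lB_\infty\subseteq18c_2\,\cU_k .
\]
It follows that $\cT_s(\wh z-\beta)\in18c_2\Omega$.

The case $k=0$ shows that $\|\wh z-\beta\|_\infty\le18c_2\tau_0$, so Lemma~\ref{lem:proj} applies to $\wh z$. It gives $\|\wh\beta-\beta\|\le324Mc_2\,\omega(\|\cdot\|)$ for every symmetric norm. For the norm with unit ball $\cU_k$ we have $\omega\le1$, which gives $\wh\beta-\beta\in324Mc_2\,\cU_k$. \qed

\subsection{Proof of Theorem \ref{th:low}}

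Choose $\theta\in\Omega$ attaining $\omega$, with entries $\theta_1\ge\dots\ge\theta_s\ge0$ followed by zeros. Let $\theta'$ keep the first $s-1$ entries. Then $\|\theta'\|\ge\omega/2$ and $\|\theta'\|_1\le s\tau_0\le1$.

Take $s-1$ disjoint blocks of $d=\lfloor\sqrt p\rfloor\ge8$ coordinates from $\{2,\dots,p\}$. In block $j$, fix a coordinate $o_j$ and draw a uniform coordinate $\iota_j$, independently over $j$. For a small constant $\zeta\le1/4$, set
\[
\beta^{(k)}=\sqrt{1-\zeta^2\|\theta'\|_2^2}\;e_1+\zeta\sum_{j<s:\,\theta_j\le2\tau_k}\theta_je_{\iota_j}+\zeta\sum_{j<s:\,\theta_j>2\tau_k}\theta_je_{o_j}.
\]
These are $s$-sparse unit vectors, and they are permutations of one another. The last sum is empty for the target. If $\theta_j>2\tau_k$, then $\theta_j\le2(\theta_j-\tau_k)$. Therefore
\[
\|\beta^{(k)}-\beta\|_*\le4\zeta\|\theta-\clip_{\tau_k}\theta\|_*\le h_k .
\]
In every cohort, take $g_k=\log$ and let $X$, $\varepsilon$ and $\log C$ be independent and standard normal. Proposition~\ref{prop:ex} applies with $c_0=2$ once $2\zeta\le\varrho_0$. So all these models belong to the class.

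Condition on all the draws except $\iota_j$, and suppose that $\theta_j>0$. Only cohorts with $\tau_k\ge\theta_j/2$ depend on $\iota_j$. They form an initial segment, of total size at most $4\Lambda/\theta_j^2$. Even if $(X,T,C)$ were fully observed, the Kullback--Leibler divergence between the laws for two values of $\iota_j$ would be at most $4\zeta^2\Lambda$. The same bound is trivial if $\theta_j=0$. Since $\Lambda\le3(1+\nu)\log d$, the bound is at most $(\log d)/6$ for small $\zeta$. By Fano's inequality, any guess of $\iota_j$ is wrong with probability at least $1-1/6-\log2/\log d\ge1/2$.

Guess $\iota_j$ by the position of the largest entry of $\wt\beta$ in block $j$, and let $I_j$ indicate an error. If $I_j=1$, some coordinate of $\wt\beta-\beta$ in that block has magnitude at least $\zeta\theta_j/2$. Choose $u\ge0$ of dual norm one with $u^\top\theta'=\|\theta'\|$. By symmetry and monotonicity of the norm,
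\[
\|\wt\beta-\beta\|\ge\frac\zeta2\sum_{j<s}u_j\theta_jI_j .
\]
The sum lies in $[0,\|\theta'\|]$ and has mean at least $\|\theta'\|/2$. It is therefore at least $\|\theta'\|/4$ with probability at least $1/3$. The supremum over models is at least the average over $(\iota_j)$, so the theorem holds with $c'=\zeta/16$. \qed

\subsection{Proof of Corollary \ref{cor}}

If $x\in\cU_k$ has $j$th largest magnitude $x_{(j)}$, then $(x_{(j)}-\tau_k)\|\one_j\|_*\le h_k$. Thus $x_{(j)}\le a_j$ on $\bigcap_k\cU_k$. This proves the first assertions and the bound $\omega(\|\cdot\|_r)\le\|(a_j)\|_r$. Conversely, $a_j\one_j\in\Omega$, and the choice $j=1$ settles $r=\infty$.

For $r\le q$, H\"older's inequality gives $\|\theta\|_r\le s^{1/r}(\tau_k+h_ks^{-1/q})$ for $\theta\in\Omega$ and every $k$. The minimum of these bounds is attained at $a_s\one_s$.

Let $q<r<\infty$. The sequence $x_j=ja_j^q=\min_k(j^{1/q}\tau_k+h_k)^q$ is nondecreasing, while $a_j$ is nonincreasing. With $x_0=0$, the numbers $\theta_j=(x_j-x_{j-1})^{1/q}$, $j\le s$, therefore satisfy $0\le\theta_j\le a_j$. We claim that $\theta/2\in\Omega$. Fix $k$, and let $i$ be the last index with $a_i>2\tau_k$. If there is none, then $\theta/2\in\tau_kB_\infty$. Otherwise $\theta_j/2\le\tau_k$ for $j>i$, and $\|(\theta_1,\dots,\theta_i)\|_q=i^{1/q}a_i\le2h_k$. This proves the claim. Finally, $a_j^q=j^{-1}\sum_{i\le j}\theta_i^q$, so Hardy's inequality gives
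\[
\sum_{j\le s}a_j^r\le\Big(\frac r{r-q}\Big)^{r/q}\sum_{j\le s}\theta_j^r .
\]
This is the required lower bound on $\omega$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

Constants here depend only on $c_0$ and the list. The bounds \eqref{eq:beta} hold with $c_0$ in place of $M$, and the eigenvalues of $\Sigma_k$ lie in $[1/c_0,c_0]$. Condition (C1) follows at once.

Fix a cohort and drop $k$ from $\Sigma$, $\gamma$ and $w$. We condition throughout on $\mu_1,\mu_2$. All bounds are uniform in them, and we average over them at the end. The function $\Gamma=\E(Z\mid X_1,X_2)$ depends only on the four indices $\beta^{(k)\top}X_i$ and $\gamma^\top X_i$. It is the convolution of a bounded function with the error densities, so its derivatives up to order three are bounded and continuous. Formula \eqref{eq:w} expresses $w$ as an average of a first derivative of $\Gamma$. Hence $w$ has bounded derivatives up to order two, and \eqref{eq:w} also shows that $w>0$.

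Let $1/2\le\|b\|_2\le2$, and let $V=b^\top D$ have density $f_V$. Given $V=v$,
\[
D=\mu_1-\mu_2+\frac{v-b^\top(\mu_1-\mu_2)}{b^\top\Sigma b}\Sigma b+D',\qquad
D'\sim N(0,\Sigma'),\quad\Sigma'=2\Sigma-\frac{2\Sigma bb^\top\Sigma}{b^\top\Sigma b}.
\]
Also, $X_1+X_2$ is independent of $D$.

\medskip\noindent\emph{Curvature.}
Let $\|b\|_2=1$ and $|v|\le1$. Given $V=v$, the variable $z^\top D$ is normal with standard deviation $\varsigma\gtrsim\|(I-bb^\top)z\|_2$. Its magnitude is at least $\varsigma/4$ with probability at least $3/4$. With probability at least $3/4$, the four indices lie in a fixed compact set, on which $w\gtrsim1$. Hence
\begin{equation}\label{eq:curv}
f_V(v)\E(wDD^\top\mid V=v)\succeq c(I-bb^\top),\qquad f_V(v)\E(w\mid V=v)\ge c .
\end{equation}
Integrating against $S_\sigma'$ gives the lower bound in (C2). The upper bound follows from $\E\{(z^\top D)^2\mid V=v\}\lesssim(1+v^2)\|z\|_2^2$.

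\medskip\noindent\emph{Structure and continuity.}
Gaussian integration by parts, with derivatives taken in $D'$, gives
\[
\E(\Gamma D')=\Sigma'\E\nabla\Gamma,\qquad\E(\Gamma D'D'^\top)=\Sigma'\E\Gamma+\Sigma'(\E\nabla^2\Gamma)\Sigma' .
\]
Therefore
\begin{equation}\label{eq:Q}
Q(v):=f_V(v)\E(\Gamma DD^\top\mid V=v)=\phi(v)\Sigma+\sum_{x,y}\phi_{xy}(v)xy^\top,
\end{equation}
where $x,y$ range over $\Sigma b,\Sigma\beta^{(k)},\Sigma\gamma,\mu_1,\mu_2$, and $\phi(v)=2f_V(v)\E(\Gamma\mid V=v)$. Each coefficient is a finite sum of products of $f_V(v)$, a polynomial in $v$, and a Gaussian expectation of a derivative of $\Gamma$ of order at most two.

These coefficients depend on the vectors only through the finitely many inner products $x^\top\Sigma y$ and $x^\top\mu_i$, with $x,y\in\{b,\beta^{(k)},\gamma\}$. The inner products range in a fixed compact set on which $b^\top\Sigma b\gtrsim1$. So the coefficients and their $v$-derivatives are bounded and jointly continuous in $v$ and the inner products. The expansion \eqref{eq:Q} also holds, with bounded coefficients, for $w$ in place of $\Gamma$. With \eqref{eq:sym} and \eqref{eq:beta}, this gives $\|A_k(\beta,\sigma)\|_\diamond\lesssim1$.

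Integration by parts in $v$ gives
\[
H_k(b,\sigma)=-\tfrac12\int S_\sigma''(v)Q(v)\,dv=\tfrac12\int S_1'(v)Q'(\sigma v)\,dv .
\]
Thus $H_k$ has the form \eqref{eq:Q}, with bounded coefficients that are uniformly continuous in the inner products and in $\sigma\in[0,1]$. Consequently $H_k(b,\sigma)$ has a dimension-free modulus of continuity in two senses. One is from $\|\cdot\|_2$ to the spectral norm. The other is, near $\beta$, from $\|\cdot\|_\beta$ to $\|\cdot\|_\diamond$.

\medskip\noindent\emph{The inverse.}
At $b=\beta^{(k)}$ we have $\Gamma=wV$, so \eqref{eq:curv} gives $Q'(0)\succeq c(I-bb^\top)$ and $\phi'(0)\ge c$. Take $\varrho_0$ and $\varrho$ small, and let $b\in\cB$. By continuity, $H_k(b,\varrho)+bb^\top\succeq cI$, and the coefficient of $\Sigma_k$ in $H_k(b,\varrho)$ is bounded below.

For a convex combination $\bar H$, we can therefore write $\bar H+bb^\top=R^{-1}+F$. Here $R^{-1}$ is a multiple of some $\bar\Sigma$, with $\|R\|_\diamond\lesssim1$. The matrix $F$ is a signed mixture, of bounded total mass, of matrices $xy^\top$ with $\|x\|_\beta,\|y\|_\beta\lesssim1$. The inverse $W=(\bar H+bb^\top)^{-1}$ has bounded spectral norm, so $FWF$ is a mixture of the same kind. The identity
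\[
W=R-RFR+RFWFR
\]
now gives $\|W\|_\diamond\lesssim1$.

None of these constants depends on $\varrho$ once $\varrho$ is small, and they determine $M_0$. Given $M\ge M_0$, the continuity bound in (C3) holds for all sufficiently small $\varrho$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces: An Introduction}. Springer.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.
\item Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
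\item Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? \emph{J. R. Stat. Soc. B} 57, 301--369.
\item Fu, R. and Yang, Y. (2026). High-dimensional transfer learning with unaligned ordinal responses. arXiv:2611.20411.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.
\item He, Z., Sun, Y., Liu, J. and Li, R. (2024). AdaTrans: feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Advances in Neural Information Processing Systems} 27.
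\item Khan, S. and Tamer, E. (2007). Partial rank estimation of duration models with general forms of censoring. \emph{J. Econometrics} 136, 251--280.
\item Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 149--173.
\item Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.
\item Qiao, N., Jiang, H. and Lin, C. (2025). Rank-based transfer learning for high-dimensional survival data with application to sepsis data. arXiv:2504.11270.
\item Song, X., Ma, S., Huang, J. and Zhou, X.-H. (2007). A semiparametric approach for the nonparametric transformation survival model with multiple covariates. \emph{Biostatistics} 8, 197--211.
\item Tian, Y. (2026). Multi-source transfer learning of sparse single-index models. arXiv:2606.29658.
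\item Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118, 2684--2697.
\item Yin, X., Jin, J., Sacco, S. J., Aseltine, R. H. and Chen, K. (2026). Harnessing source heterogeneity for cluster-structured transfer learning. arXiv:2606.05258.
\end{list}
\end{document}
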